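# Compiling the Plans of Independent Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plans of a classical planning task can be counted and queried by compiling its sequential SAT encoding into a decomposable circuit (DNNF). The circuit can be exponentially smaller than the state space, and one might expect the largest savings when the task splits into independent parts. We show that independence works against compilation.

Suppose that a task with two independent parts has a circuit of size at most $s$, where $s$ is at least the number $M$ of encoding variables. Then the optimal plans of one part are exactly the paths of an explicit graph of size quasi-polynomial in $s$. For identical parts in transition normal form we obtain sharper bounds in terms of the number $N$ of states on optimal plans. With three or more such parts, every circuit has size $N^{\Omega(1/\log M)}$, which is best possible. With two, every circuit has size $2^{\Omega(\sqrt{\log N/\log M})}$, which is nearly best possible. The lower bounds are unconditional and hold for every task of the stated form.

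## 1 Introduction

Many questions about a planning task concern all of its plans, such as how many there are or how often they use an operator. Speck et al. [2025] answer such questions with the tool `Planalyst`. It builds a formula whose models are the plans of bounded length and compiles it into a d-DNNF. The obvious alternative is dynamic programming over the explicit states.

Compilation can beat this alternative by an exponential margin, because a decomposable circuit represents independent choices separately. Tasks with independent parts, such as several robots in separate buildings, therefore look like its best case. We ask: *can the compiled plan space of such a task be much smaller than its state space?*

The difficulty is that the parts share one time line. The circuit must represent all their interleavings, and some of these tie together choices that each part alone would keep separate.

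**Contributions**

1. For *any two independent parts*, a small circuit for the whole task yields a quasi-polynomial explicit graph of the optimal plans of one part.
2. For *identical parts in transition normal form*, we bound the circuit size from below by the number of states. The bound is tight for three parts and nearly tight for two.
3. We give a task whose circuit size is polynomial for one copy, $2^{\tilde\Theta(\sqrt n)}$ for two copies, and $2^{\tilde\Theta(n)}$ for three.

All lower bounds follow from one lemma, which extracts from a small circuit a balanced, sparse cut of any prescribed interleaving. We then prescribe interleavings without such cuts. Two parts suffice to build a grid, and three identical parts suffice to build an expander. Table 1 collects the results.

| Parts | Assumption | Consequence of a DNNF of size $s$ | Tightness | Ref. |
|---|---|---|---|---|
| 1 | TNF | $N$ can be $2^{s^{\Omega(1)}}$ | | Thm. 11 |
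| 2 arbitrary | $s\ge M$ | one part has a plan graph with $2^{O(\log^{11}s)}$ nodes | exponent open | Thm. 7 |
| 2 identical | TNF | $N\le M^{O(\log^2 s)}$ | up to $(\log\log s)^2$ in the exponent | Thms. 9, 11 |
| $\ge3$ identical | TNF | $N\le M^{O(\log s)}$ | tight | Thms. 9, 11 |

*Table 1: Results for optimal plans. $N$ counts the states on these plans, $M$ counts the variables of the encoding, and TNF stands for transition normal form.*

### Related Work

Planning formulas were already compiled into d-DNNF by Palacios et al. [2005]. Speck [2026] reports that explicit heuristic search outperforms earlier plan counters. We know of no earlier lower bound on compiled plan spaces in terms of state spaces.

The plans of $k$ independent one-step tasks are the permutations of $k$ operators. This special case corresponds to the monotone lower bound for the permanent [Jerrum and Snir, 1982]; see de Haan [2018] for linear orders. Amarilli et al. [2020] give instance-wise DNNF bounds in terms of treewidth for monotone CNFs of bounded degree and arity, a class that does not include planning formulas. We use the rectangle method of Bova et al. [2016].

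The closest analogue of Theorem 7 is due to Latteux [1979]: the shuffle of two languages over disjoint alphabets is context-free only if one of them is regular. Barloy et al. [2026] study restricted shuffles. These are qualitative results on infinite languages. Moreover, a grammar splits a word into intervals, whereas a DNNF may split it arbitrarily.

Our gap between two and three parts reflects the gap between graphs with two and three pushdowns [Galil et al., 1989]. It relies on the monotone expanders of Bourgain and Yehudayoff [2013], in the form given by Dujmović et al. [2016].

## 2 Preliminaries

**Basics.** We let $[n]=\{1,\dots,n\}$. Logarithms are binary, and all hidden constants are absolute. The notation $\tilde\Theta$ hides logarithmic factors.

**Classical Planning.** A task $\Pi=\langle\mathcal A,\mathcal O,\mathcal I,\mathcal G\rangle$ has a nonempty set of Boolean state variables, a set of operators, an initial state, and a partial goal state. Each operator has a precondition and an effect, both partial states. It *reads* the variables of its precondition and *writes* those of its effect. It *overwrites* the variables that it writes without reading.

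For a plan $\pi$, we write $\pi(t)$ for its $t$-th operator and $\pi_t$ for the state after $t$ steps. The set $\mathrm{Plans}_\ell(\Pi)$ contains the plans of length at most $\ell$, and $N_\ell(\Pi)$ is the number of states they visit.

A task is in *transition normal form (TNF)* if no operator overwrites a variable and the goal is a complete state. This is slightly more liberal than the definition of Pommerening and Helmert [2015]. In TNF, an operator and the resulting state determine the previous state.

The task $\Pi_1\|\Pi_2$ is the disjoint union of its *parts* $\Pi_1$ and $\Pi_2$. Its plans are the interleavings of their plans. We write $\Pi^k$ for the disjoint union of $k$ copies of $\Pi$.

**Example 1 (Running Example).** In the task $\Sigma_{n,K}$, a waiter stacks $n$ plates, each of one of $K$ kinds, and then removes them. The variables are $c_0,\dots,c_{2n}$ and $x_{i,a}$ for $i\in[n]$, $a\in[K]$. Initially only $c_0$ is true, and in the goal only $c_{2n}$ is true.

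- Operator $\mathrm{push}_{i,a}$ switches $c_{i-1}$ off and $c_i,x_{i,a}$ on.
- Operator $\mathrm{pop}_{i,a}$ switches $c_{2n-i},x_{i,a}$ off and $c_{2n-i+1}$ on.

Each operator requires the old values of these three variables, so the task is in TNF. Its $K^n$ plans have length $2n$ and are in distinct states at time $n$.

**Planning as Satisfiability.** For a horizon $L\ge1$, the sequential encoding $F_L[\Pi]$ has variables $v^t$ for $v\in\mathcal A$, $0\le t\le L$, and $o^t$ for $o\in\mathcal O$, $t\in[L]$. As in Speck et al. [2025], it has one model for each plan in $\mathrm{Plans}_L(\Pi)$. The model records the operators and states of the plan, with unused steps at the end. We identify plans with their models. Throughout, $M$ is the number of variables of the formula being compiled.

**Knowledge Compilation.** A *DNNF* is a circuit of $\vee$-nodes and binary $\wedge$-nodes over literals and constants, in which the children of an $\wedge$-node share no variable. It is a *d-DNNF* if the children of each $\vee$-node are mutually exclusive [Darwiche and Marquis, 2002]. Its *size* is its number of nodes, which we take to be at least 2. Explicit search gives the following standard upper bound.

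**Proposition 2 (★).** *If $\mathrm{Plans}_L(\Pi)\neq\emptyset$, then $F_L[\Pi]$ has a d-DNNF of size $N_L(\Pi)\,M^{O(1)}$.*

Proofs of starred statements are in Appendix B.

## 3 From Circuits to Plan Graphs

In a general task, states may differ in variables that are never used again. The fair competitor of a circuit is therefore a graph that may merge states.

**Definition 3.** A plan is *lean* if every step changes some variable that the next step, if there is one, does not overwrite. An *$\ell$-plan graph* of $\Pi$ is an acyclic graph with operator-labeled edges such that every source–sink path spells a plan in $\mathrm{Plans}_\ell(\Pi)$, and every lean plan in $\mathrm{Plans}_\ell(\Pi)$ is spelled by such a path.

A step that violates leanness can be deleted, so optimal plans are lean. If $\ell$ is the optimal length, an $\ell$-plan graph thus spells exactly the optimal plans.

Next, we record where plans carry information from the past to the future.

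**Definition 4 (Links).** Let $\pi,\pi'$ be plans of equal length with $\pi_m(v)\ne\pi'_m(v)$. Let $a\le m$ be the last step at which one of them writes $v$. Let $b>m$ be the first step at which one of them reads or writes $v$. If $b$ exists and the plans do not both overwrite $v$ there, then $(a,b)$ is an *$m$-link* of the two plans. A *link* is an $m$-link for some $m$. The links of a family of plans are those of its pairs.

The two plans have different operators at both ends of a link.

**Example 5.** Two plans of $\Sigma_{n,K}$ that differ in the $i$-th plate have the link $(i,2n+1-i)$.

Consider $\Pi=\Pi_1\|\cdots\|\Pi_k$ and lengths with $n_1+\dots+n_k\le L$. A *schedule* is an ordering of the steps $(i,t)$, $t\in[n_i]$, that keeps the steps of each part in order. A *run* is a maximal stretch of steps of one part. Under a red/blue coloring of the steps, a run is *good* if it has a successor and the two together are monochromatic. Otherwise it is *bad*.

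**Lemma 6 (★).** *Let $F_L[\Pi]$ have a DNNF of size at most $s$, and put $p=\lceil50\log(2s)\rceil$. Fix a schedule and mark at least two steps. Let $\mathcal T$ be a nonempty set of $k$-tuples whose $i$-th entries are lean plans of $\Pi_i$ of length $n_i$. Then there are a subset $\mathcal T'$ with $|\mathcal T'|\ge|\mathcal T|/(2s)$ and a coloring of the steps such that*

1. *each color receives at least a third of the marked steps;*
2. *at most $p$ runs are bad;*
3. *$(i,a)$ and $(i,b)$ have the same color whenever $(a,b)$ is a link of the $i$-th entries of two tuples in $\mathcal T'$.*

We use the lemma to show that, in one of two parts, every family of lean plans of equal length splits into few classes without $m$-links. These classes become the nodes of a plan graph.

**Theorem 7 (★).** *Let $\Pi_1,\Pi_2$ be arbitrary tasks and $L\ge\ell_1+\ell_2$. Suppose that $F_L[\Pi_1\|\Pi_2]$ has a DNNF of size at most $s$, where $s\ge M$. Then for some $i\in\{1,2\}$, the task $\Pi_i$ has an $\ell_i$-plan graph with $2^{O(\log^{11}s)}$ nodes.*

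The conclusion cannot be required of both parts, since one may be trivial and the other may be $\Sigma_{n,2}$. In TNF, no states can be merged.

**Corollary 8 (★).** *If, in addition, both tasks are in TNF, then $\min_i N_{\ell_i}(\Pi_i)\le2^{O(\log^{11}s)}$.*

## 4 Identical Parts

Identical parts can execute the same plan at different speeds. This gives much stronger bounds.

**Theorem 9 (★).** *Let $\Pi$ be in TNF, let $L\ge k\ell$, and let $F_L[\Pi^k]$ have a DNNF of size $s$.*

1. *If $k=2$, then $N_\ell(\Pi)^2\le M^{O(\log^2s)}$.*
2. *If $k\ge3$, then $N_\ell(\Pi)^k\le M^{O(\log s)}$.*

If $\ell$ is the optimal plan length of $\Pi$, then $N_{k\ell}(\Pi^k)=N_\ell(\Pi)^k$. Together with Proposition 2, we obtain the following.

**Corollary 10.** *Consider a solvable TNF task that consists of at least three identical independent parts, and let its optimal plans visit $N$ states. At the optimal horizon, its smallest DNNF and its smallest d-DNNF have size between $N^{\Omega(1/\log M)}$ and $N\,M^{O(1)}$.*

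The running example shows that one, two, and three copies behave differently.

**Theorem 11 (★).** *For $n,K\ge2$, the formula $F_{2kn}[\Sigma_{n,K}^k]$ has*

1. *a d-DNNF of size $(nK)^{O(1)}$ if $k=1$;*
2. *a DNNF of size $K^{O(1)}n^{O(\sqrt n)}$ if $k=2$;*
3. *a DNNF of size $K^{O(1)}2^{O(n)}$ if $k=3$.*

**Example 12.** For $K=2$, Theorems 9 and 11 give DNNF sizes $n^{O(1)}$, $2^{\tilde\Theta(\sqrt n)}$, and $2^{\tilde\Theta(n)}$ for one, two, and three copies.

For three copies and $K=2^n$, we have $M=2^{\Theta(n)}$, a circuit of size $s=2^{O(n)}$, and at least $2^{n^2}=M^{\Omega(\log s)}$ states. Hence Theorem 9(2) is tight.

For two copies and $K=n$, we have $M=\Theta(n^3)$, a circuit with $\log s=O(\sqrt n\log n)$, and at least $n^n=M^{\Omega((\log s/\log\log s)^2)}$ states. Hence Theorem 9(1) is nearly tight.

## 5 Discussion: Consequences for Plan Reasoning

Our bounds depend only on the models of the encoding. They apply to every DNNF compiler, variable order, and choice of clauses. Auxiliary variables do not help, because a DNNF can forget variables without growing. The bounds also survive adding operators that couple the parts, because conditioning switches those operators off.

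The reasoning problems themselves need not be hard. Compile two parts separately into d-DNNFs, and use conditioning to obtain their numbers $a_i$ and $b_j$ of plans of lengths $i$ and $j$. The whole task has
$$\sum_{i+j\le L}\binom{i+j}{i}a_ib_j$$
plans. Repeating the computation with one operator switched off gives the probability of that operator, and tells us whether it is brave, cautious, or a facet. Applied twice, this takes polynomial time for $\Sigma_{n,2}^3$, although every DNNF for that task has size $2^{\Omega(n/\log n)}$. Independent parts should therefore be detected before the task is encoded.

## 6 Conclusion and Future Work

Under the sequential encoding, a DNNF for a task with two independent parts cannot be more than quasi-polynomially smaller than the plan graphs of both parts. For identical parts in TNF, we determined the largest possible saving almost exactly.

We do not expect the exponent 11 in Theorem 7 to be optimal, and we do not know whether that theorem extends to plans that are not lean. Parallel encodings are outside our results, since they need not represent the interleavings that our proofs use.

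## A Additional Preliminaries

**Certificates.** A *certificate* of a DNNF is a tree obtained from the output by keeping both children of each $\wedge$-node and one child of each $\vee$-node. An assignment is a model if and only if it satisfies the leaves of some certificate. Let $R_g$ be the set of models that satisfy a certificate containing the node $g$. Color the variables that occur below $g$ red and all others blue. The two *hybrids* of two assignments take the red variables from one and the blue variables from the other.

**Fact A** [Bova et al., 2016]. *Both hybrids of two members of $R_g$ are models.*

Indeed, we can exchange the subtrees below $g$. By decomposability, no red variable occurs elsewhere in either certificate.

**Grids.** We view $w^2$ consecutive integers as a $w\times w$ grid, filled row by row. Every grid edge has the form $\{j,j+1\}$ or $\{j,j+w\}$.

**Fact B.** *If each of two colors occupies at least a third of the grid, then at least $w/3$ edges are bichromatic.*

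If there are monochromatic rows of both colors, every column is bichromatic. Otherwise, one color occurs only in bichromatic rows, and it needs at least $w/3$ of them.

**Monotone Expanders.** A matching between two ordered sets is *monotone* if it preserves the order.

**Fact C.** *There are constants $\gamma\in(0,1]$ and $C$ with the following property. For every $d_0\ge2$ there is a bipartite graph with $d\in[d_0,Cd_0]$ ordered vertices per side that is a union of three monotone matchings, and in which every set $S$ of at most $d/2$ vertices on either side has at least $(1+\gamma)|S|$ neighbors.*

Bourgain and Yehudayoff [2013] construct expanders of every sufficiently large order from a constant number of monotone matchings. Dujmović et al. [2016, Theorem 2, via Lemmas 6 and 9 and Section 6] reduce this number to three. Their graphs expand from both sides and are larger by a constant factor.

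## B Omitted Proofs

### Proof of Proposition 2

Create an $\vee$-node for each of the $N_L(\Pi)$ states and each time $t$. For $t<L$, it has a child for every operator that leads to one of these states. That child conjoins the literals of time $t+1$ with the node of the successor. A goal state has a further child that fixes all later steps as unused. The output conjoins the literals of time 0 with the node of the initial state. The circuit is decomposable and deterministic. ∎

### Proof of Lemma 6

Fix a node $g$. Give step $t$ of a plan $\pi\in R_g$ the color of the variable $\pi(t)^t$.

**Lemma 13.** *Let $\pi,\pi'\in R_g$ have equal length.*

*(a) Every step has the same color in both plans.*

*(b) The two ends of every link have the same color.*

*(c) Suppose that $\pi_t=\pi'_t$ and that the plans continue with $u_1\cdots u_r\,o$ and $o\,u_1\cdots u_r$, respectively. Suppose further that $u_1,\dots,u_r$ are consecutive steps of a lean plan of one part and that $o$ belongs to another part. Then steps $t+1,\dots,t+r+1$ have the same color.*

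*Proof.* If (a) failed, one hybrid would apply two operators in one step. So each hybrid takes each step from one of the two plans. Writing $\sim$ for equality of colors, we derive three rules.

**(W)** *If $\pi_t(v)\neq\pi'_t(v)$ and one plan writes $v$ at step $t$, then $t\sim v^t$.* The hybrid that takes the step from this plan must also take $v^t$ from it.

**(F)** *If $\pi_{t-1}(v)\neq\pi'_{t-1}(v)$ and neither plan writes $v$ at step $t$, then $v^{t-1}\sim v^t$.* Otherwise a hybrid changes $v$ without writing it.

**(R)** *If $\pi_{t-1}(v)\neq\pi'_{t-1}(v)$, and at step $t$ some plan reads $v$ or exactly one writes it, then $t\sim v^{t-1}$.* Suppose not. If a plan reads $v$, the hybrid that takes the step from it violates the precondition. Otherwise, say that only $\pi$ writes $v$. The hybrid with the step of $\pi$ has $v^t=\pi_t(v)$, so the other hybrid has $v^t=\pi'_t(v)=\pi'_{t-1}(v)$. But that hybrid has $v^{t-1}=\pi_{t-1}(v)$ and does not write $v$, a contradiction.

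For a link $(a,b)$ on $v$, the rules give $a\sim v^a\sim\dots\sim v^{b-1}\sim b$, which proves (b).

For (c), let $j\in[r]$. Choose a variable $v$ that $u_j$ changes and that the next step of $\pi$ does not overwrite. The plans differ on $v$ at time $t+j$, and (W) gives $t+j\sim v^{t+j}$. At step $t+j+1$, plan $\pi'$ writes $v$, while $\pi$ reads it or does not write it. Hence (R) gives $t+j+1\sim v^{t+j}$. ∎

*Perturbing the schedule.* Suppose that there are $r$ runs. For $j<r$, let the *window* $W_j$ consist of the time positions of run $j$ and the first position of run $j+1$.

Choose independent uniform bits $\beta_0,\dots,\beta_r$. Call $j\in[r-1]$ *active* if $(\beta_{j-1},\beta_j)=(0,1)$. For every active $j$, move the first step of run $j+1$ in front of run $j$. Active windows are disjoint, so the result is again a schedule. Let $\pi^{\tau,\beta}$ be the interleaving of the tuple $\tau$ under this schedule.

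By Lemma 13(a), all such plans in $R_g$ color the time positions alike. Call $g$ *ragged* if more than $16\log(2s)$ windows are bichromatic.

Fix $\tau$, a ragged node $g$, and a bichromatic window $W_j$. If $(\beta_{j-1},\beta_j,\beta_{j+1})$ is $000$ or $010$, then $j-1$ and $j+1$ are inactive. The same steps then precede $W_j$, and the two patterns fill $W_j$ as in Lemma 13(c). Thus one of the two patterns never occurs when $\pi^{\tau,\beta}\in R_g$. At least a third of the bichromatic windows use pairwise disjoint triples of bits. Therefore
$$\Pr_\beta[\pi^{\tau,\beta}\in R_g]\le(7/8)^{16\log(2s)/3}\le\frac1{2s}.$$
By a union bound and averaging, we can fix $\beta$ such that, for at least half of the tuples, $\pi^{\tau,\beta}$ lies in no $R_g$ with $g$ ragged.

*Choosing a node.* Take such a tuple and a certificate of its plan. Let $Z$ be the set of true operator variables of the marked steps. Each of them occurs in the certificate, since switching it off would leave a state change without an operator.

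Descend from the root, at each $\wedge$-node to a child with the most variables from $Z$, until at most $2|Z|/3$ remain. At least $|Z|/3$ remain at the node $g$ reached, and these are exactly the red variables of $Z$. The node $g$ is not ragged.

At least $|\mathcal T|/(2s)$ tuples select the same node. Let $\mathcal T'$ consist of these tuples, and color each step by its position in the perturbed schedule.

Property 1 holds by construction. The steps of runs $j$ and $j+1$ stay within the overlapping windows $W_{j-1},W_j,W_{j+1}$, with $W_0$ omitted. So at most $3\cdot16\log(2s)+2\le p$ runs are bad, which is Property 2. Finally, other parts do not touch the variables of part $i$. A link of the $i$-th entries is therefore a link of the interleavings, and Lemma 13(b) gives Property 3. ∎

### Proof of Theorem 7

Take $p$ from Lemma 6 and put
$$w=10p,\qquad h=w^2+w,\qquad q=2h,\qquad \kappa=8q^2,\qquad \varepsilon=1/(2\kappa^2).$$
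Thus $1/\varepsilon=O(\log^8s)$.

A *family* of $\Pi_i$ is a nonempty set of lean plans of a common length $n\le\ell_i$. A subfamily is *dense* if it contains at least a $1/(2s)$ fraction of the plans. A family is *stable at $m$* if it has $e>0$ distinct $m$-links and every dense subfamily loses fewer than $\varepsilon e$ of them.

**Step 1: The shape of a stable family.** We claim that a family that is stable at $m$ admits

- partitions into intervals $X_1<\dots<X_q$ of $[m]$ and $Y_1<\dots<Y_q$ of $[n]\setminus[m]$, and
- a map $\sigma$, either $j\mapsto j$ or $j\mapsto q+1-j$,

such that every dense subfamily has a link in $X_j\times Y_{\sigma(j)}$ for every $j$.

Fixing the most frequent operator at one step gives a dense subfamily, because $|\mathcal O|\le s$. This subfamily has no link at that step. Hence each step is an end of fewer than $\varepsilon e$ of the $m$-links. We can therefore cut both $[m]$ and $[n]\setminus[m]$ greedily into at most $\kappa$ intervals, each incident with at most $2e/\kappa$ links.

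Call a product of a past and a future interval a *heavy box* if it contains at least $\varepsilon e$ links. Heavy boxes contain at least $e/2$ links in total. Take a maximal set of heavy boxes with distinct rows and distinct columns, say $\mu$ of them. Their rows and columns cover all heavy boxes, so $4\mu e/\kappa\ge e/2$ and $\mu\ge q^2$.

By the Erdős–Szekeres theorem, $q$ of these boxes form an increasing or decreasing sequence. No dense subfamily loses a whole heavy box. Enlarging the intervals to partitions proves the claim.

**Step 2: One part has no stable family.** Suppose that both parts have one. Use primes for the intervals and the map of the second part. Take the schedule formed by the following five segments:
$$\begin{gathered}X_1X'_1\cdots X_hX'_h,\qquad X'_{h+1}\cdots X'_{h+w},\qquad X_{h+1}X'_{h+w+1}\cdots X_{q-w}X'_q,\\ X_{q-w+1}\cdots X_q,\qquad Y_1Y'_1\cdots Y_qY'_q .\end{gathered}$$
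Let $J=\{h+1,\dots,q-w\}$, so that $|J|=w^2$. Mark one step in each $X_j$ with $j\in J$. Apply Lemma 6 to the product of the two families. Both projections of $\mathcal T'$ are dense, so the links promised in Step 1 exist and are monochromatic.

Let $\chi(j)$ be the color of the mark in $X_j$. For $j,j+1\in J$, we have $\chi(j)=\chi(j+1)$ if the runs $X_j$ and $X'_{j+w}$ are good.

For $j,j+w\in J$, put $i=q+1-j-w$, so that $w<i\le h-w$. Each of $X_j,X_{j+w},X_i,Y_i,Y_{j+w}$ is a run. Suppose that all five are good, and put $u=\sigma'(j+w)\in\{i,j+w\}$. The color $\chi(j)$ then propagates along
$$X_j,\quad X'_{j+w},\quad Y'_u,\quad Y_u,\quad X_{\sigma(u)}.$$
If $\sigma=\sigma'$, the last run is $X_{j+w}$. Otherwise it is $X_i$, and the color propagates further along $X'_i,\ Y'_{\sigma'(i)},\ Y_{\sigma'(i)},\ X_{j+w}$. In both cases $\chi(j)=\chi(j+w)$.

Each run was required to be good for at most three edges of the grid on $J$. So at most $3p<w/3$ edges are bichromatic, which contradicts Fact B.

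**Step 3: Splitting families.** From now on, work in a part without stable families. Given any family and any $m$, repeatedly pass to a dense subfamily that loses at least an $\varepsilon$ fraction of the $m$-links. There are at most $n^2\le s^2$ links, so none remains after $O(\log^9s)$ rounds. The resulting subfamily has density $2^{-O(\log^{10}s)}$.

Remove this subfamily and repeat. A family has at most $s^s$ members. Hence every family can be partitioned into at most $D=2^{O(\log^{10}s)}$ classes without $m$-links.

Let $\mathcal C$ be such a class, and suppose that $v$ is not constant on $\mathcal C$ at time $m$. Any two plans that disagree on $v$ either never touch it again, or touch it next by overwriting it at the same step. The disagreeing pairs form a connected graph on $\mathcal C$. Thus there is a common *reset time* $b>m$, possibly $\infty$: no plan in $\mathcal C$ touches $v$ strictly between $m$ and $b$, and all overwrite it at step $b$ if $b$ is finite.

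**Step 4: The graph.** We treat each length $n$ that has a lean plan separately and take the disjoint union. For $n=0$, a single node suffices. Otherwise, create a source at time 0 and a sink at time $n$, both carrying the family of all lean plans of length $n$. Apply the following procedure to these nodes and this family.

The procedure receives nodes at times $i<j$ and a family $\mathcal C$.

- If $j=i+1$, it joins the nodes by an edge for each operator in $\{\pi(j):\pi\in\mathcal C\}$.
- Otherwise, it puts $m=\lfloor(i+j)/2\rfloor$ and partitions $\mathcal C$ as in Step 3. For each class, it creates a node at time $m$ that carries the class. It then recurses with that class on both halves.

The graph has $(2D)^{O(\log s)}=2^{O(\log^{11}s)}$ nodes and spells every lean plan of length $n$.

**Step 5: Every path is a plan.** Let a source–sink path spell $o_1\cdots o_n$, and let its nodes carry $\mathcal C_0,\dots,\mathcal C_n$. The construction gives two properties.

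- **(P1)** $o_t=\pi(t)$ for some $\pi\in\mathcal C_{t-1}\cap\mathcal C_t$.
- **(P2)** For $0<t<n$ there is $j>t$ such that $\mathcal C_t\subseteq\mathcal C_j$, and each $o_u$ with $t<u\le j$ equals $\pi(u)$ for some $\pi\in\mathcal C_t$. Here $j$ is the right end of the call that created the node.

Let $v=c$ be a precondition of $o_{z+1}$, or let $z=n$ and let $v=c$ be a goal condition.

*Claim. If $t\le z$ and none of $o_{t+1},\dots,o_z$ writes $v$, then all plans in $\mathcal C_t$ have $v=c$ at time $t$.*

We use downward induction on $t$. The case $t=n$ is clear. For $t<n$, the plan that supplies $o_{t+1}$ in (P1) has $v=c$ at time $t$. This follows from the precondition if $t=z$, and from the induction hypothesis otherwise.

It remains to show that $v$ is constant on $\mathcal C_t$ at time $t$. Suppose not. Then $t>0$. Let $b$ be the reset time and take $j$ from (P2).

- If $b\le j$, then none of $o_{t+1},\dots,o_b$ reads $v$, so $z\ge b$. But $o_b$ writes $v$, a contradiction.
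- If $b>j$, then none of $o_{t+1},\dots,o_j$ reads $v$, so $z\ge j$. Moreover, $v$ is not constant on $\mathcal C_j\supseteq\mathcal C_t$ at time $j$. This contradicts the induction hypothesis.

This proves the claim. Apply it to the last $t\le z$ at which $o_t$ writes $v$. By (P1), the value written is $c$. If there is no such $t$, the claim for $t=0$ shows that $v=c$ initially. Hence all preconditions and the goal hold along the path. ∎

### Proof of Corollary 8

In TNF, an operator changes the state either whenever it is applied or never. A plan is lean exactly if it avoids operators of the second kind, and deleting those preserves the set of visited states. Furthermore, a node of a plan graph determines the state reached there: follow any path to a sink and undo its operators from the goal state. So every $\ell$-plan graph has at least $N_\ell(\Pi)$ nodes. ∎

### Proof of Theorem 9

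We need two lemmas. The last paragraph of the second proof is the density-restoring argument of Göös et al. [2016].

**Lemma 14.** *Let $\pi,\pi'$ be plans of length $n$ of a TNF task. Let $U\subseteq[n]$ contain both or neither of the ends of each of their links. Then following $\pi'$ on $U$ and $\pi$ elsewhere gives a plan.*

*Proof.* Call the plan from which a step is taken its *owner*. Fix a variable $v$. We show by induction on $t$ that the value of $v$ at time $t$ equals its value at that time in the owner of $a$, where $a\le t$ is the last step at which either plan writes $v$. Before the first such step, all three sequences agree on $v$.

Nothing changes if neither plan touches $v$ at step $t+1$. Otherwise, either $\pi_t(v)=\pi'_t(v)$, or $(a,t+1)$ is a link and its ends have the same owner. In both cases the new sequence agrees on $v$ at time $t$ with the owner of step $t+1$. So any precondition on $v$ holds, and the invariant is preserved. At time $n$, both plans are in the goal state, and hence so is the new sequence. ∎

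**Lemma 15.** *Let $\mathcal W_0$ be a set of at least $2M^{12d}$ words of length $m\le M$ over at most $M$ letters, where $M\ge2$ and $d\ge1$. Then there are a nonempty $\mathcal W\subseteq\mathcal W_0$ and a partition of $[m]$ into intervals $X_1<\dots<X_d$ with the following property. Any subset of $\mathcal W$ whose words all agree on $u$ of the intervals has size at most $M^{-u}|\mathcal W|$.*

*Proof.* Let the *weight* of a prefix be the number of words in $\mathcal W_0$ that extend it. Cut each word into segments from left to right. A segment is *complete* as soon as the weight has dropped by a factor of at least $M^4$ since its start. The last segment may be incomplete.

After a given prefix, at most $M^4$ continuations of each length have not yet completed a segment. A segment is such a continuation followed by one letter. So there are at most $M^6$ possible next segments, and at most $M^{12d}$ words have fewer than $2d$ complete segments.

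Among the other words, choose the most frequent end positions of the first $2d$ segments. This gives a set $\mathcal W_1$ with $|\mathcal W_1|\ge|\mathcal W_0|/(2M^{2d})\ge M^{-3d}|\mathcal W_0|$.

If $S\subseteq\mathcal W_1$ agrees on $u$ of these segments, then $|S|\le M^{-4u}|\mathcal W_0|$. To see this, reveal a uniform word of $\mathcal W_0$ from left to right. Whenever one of the $u$ segments starts and the prefix is still consistent with $S$, the prescribed content has conditional probability at most $M^{-4}$.

Choose a maximal set $J\subseteq[2d]$ for which some $\mathcal W\subseteq\mathcal W_1$ with $|\mathcal W|\ge M^{-|J|}|\mathcal W_1|$ agrees on the segments in $J$. Then $M^{-|J|-3d}\le M^{-4|J|}$, so $|J|\le d$. By maximality, $\mathcal W$ has the required property for the segments outside $J$. Take $d$ of these and enlarge them to a partition of $[m]$. ∎

We now prove the theorem, first for $k\in\{2,3\}$. Take $p$ from Lemma 6.

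- For $k=2$, put $w=16p$ and $d=w^2+w$.
- For $k=3$, take a graph from Fact C with $30p/\gamma<d=O(p)$.

Since $\ell+1\le M$, it suffices to refute the assumption $N_\ell(\Pi)\ge2M^{12d+2}$.

**The family.** Every state counted by $N_\ell(\Pi)$ lies on a lean plan. So for some $m\le n\le\ell$, lean plans of length $n$ visit at least $2M^{12d}$ states at time $m$. For each of these states, select the lexicographically least such plan that visits it at time $m$. The selected plans have distinct prefixes of length $m$. Lemma 15, applied to these prefixes, gives a family $\mathcal P$ of selected plans and *blocks* $X_1,\dots,X_d$.

**Few blocks are colored inconsistently.** Consider any schedule that first executes the steps $t\le m$ of all copies and then executes $(1,t),\dots,(k,t)$ for $t=m+1,\dots,n$. Apply Lemma 6 to the tuples $(\pi,\dots,\pi)$ with $\pi\in\mathcal P$, and let $\mathcal P'$ be the resulting subfamily. Define
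$$U=\{t\in[n] : (1,t),\dots,(k,t)\text{ do not all have the same color}\}.$$

*Claim. At most $2p$ blocks are contained in $U$.*

Each $t\in U$ with $t>m$ yields a bad run that ends in some $(i,t)$. So there are at most $p$ such positions. Fixing the most frequent operators at these positions gives $\mathcal P''\subseteq\mathcal P'$ with
$$|\mathcal P''|\ge M^{-p}|\mathcal P|/(2s)\ge M^{-2p}|\mathcal P|.$$

Let $\pi,\pi'\in\mathcal P''$. Their links are monochromatic in every copy, so each link has both or neither of its ends in $U$. By Lemma 14, following $\pi'$ on $U$ and $\pi$ elsewhere gives a plan. This plan is lean, because it uses only operators of lean plans. It agrees with $\pi$ after step $m$, so by TNF it visits $\pi_m$ at time $m$. Hence it is lexicographically at least $\pi$.

The same holds with $\pi$ and $\pi'$ exchanged. If the two plans differed on $U$, each would therefore have the smaller operator at the first position of $U$ where they differ. Thus all plans in $\mathcal P''$ agree on $U$, and the claim follows from Lemma 15.

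**Two copies.** Use primes for the second copy, and schedule the first $m$ steps as
$$X'_1\cdots X'_w,\qquad X_1X'_{w+1}\cdots X_{w^2}X'_d,\qquad X_{w^2+1}\cdots X_d .$$
Mark one step of the first copy in each $X_j$ with $j\le w^2$, and let $\chi(j)$ be its color.

If $\chi(j)\ne\chi(j+1)$, then run $X_j$ or run $X'_{j+w}$ is bad. Suppose that $\chi(j)\neq\chi(j+w)$ and that the runs $X_j$ and $X_{j+w}$ are good. Then $X'_{j+w}$ and $X_{j+w}$ are monochromatic in different colors, so block $j+w$ is contained in $U$.

Hence at most $3p+2p<w/3$ grid edges are bichromatic, which contradicts Fact B.

**Three copies.** Identify one side of the expander with the blocks, and call the vertices of the other side *slots*. Process the slots in order. In slot $x$, for $i=1,2,3$, if the $i$-th matching joins $x$ to block $y$, then copy $i$ executes all its outstanding blocks up to and including $y$. By monotonicity, it has not executed $y$ before. After the last slot, the copies finish their first $m$ steps. Mark one step in each slot.

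By expansion, every slot has at least two neighbors, so it contains steps of two copies. A run therefore meets at most two slots. Call a slot *bad* if it meets a bad run, and *good* otherwise. At most $2p$ slots are bad, and good slots are monochromatic.

Choose a color with at most $d/2$ marks, and let $S$ be the set of good slots of this color. Then $0<d/3-2p\le|S|\le d/2$. Fewer than $|S|$ blocks have all their neighbors in $S$, since $|S|$ such blocks would violate expansion. So at least $\gamma|S|$ blocks have neighbors both inside and outside $S$.

At most $6p$ of these blocks are adjacent to a bad slot. Each of the others is executed by two copies in good slots of different colors, so it is contained in $U$. The claim gives
$$\gamma(d/3-2p)-6p\le2p.$$
Hence $d\le30p/\gamma$, a contradiction.

**More copies.** For $k>3$, put $j=\lfloor k/3\rfloor\ge k/5$. Apply the argument for three copies to the TNF task $\Pi^j$ with bound $j\ell$. The remaining $k-3j$ copies execute a fixed lean plan at the end of the schedule, which affects no step of the argument. We obtain $N_\ell(\Pi)^j\le N_{j\ell}(\Pi^j)\le M^{O(\log s)}$. ∎

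### Proof of Theorem 11

An *item* is a stack position $i$ in one copy. Suppose that the times of its push and its pop are given. The plate $a$ then determines all time-indexed variables for $x_{i,\cdot}$, $\mathrm{push}_{i,\cdot}$, and $\mathrm{pop}_{i,\cdot}$. The disjunction of these $K$ mutually exclusive terms is an *item circuit* of size $(nK)^{O(1)}$. Different items have disjoint variables. The remaining variables, the counters $c_j^t$, depend only on the schedule.

**One copy.** The schedule is unique. We conjoin the item circuits and the counter literals.

For more copies, we build an acyclic graph whose arcs are labeled with circuits, such that no label shares a variable with a label reachable after it. We replace each vertex by the disjunction, over its outgoing arcs, of the label conjoined with the successor. This gives a DNNF whose size is polynomial in the sizes of the graph and its labels.

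**Three copies.** Process the items copy by copy, from the bottom of the stack to the top. A vertex records the set of used times, the current item, and the two times of the previous item. An arc chooses two unused times, nested within those of the previous item of the same copy if there is one. Its label is the item circuit, together with the literals of all counter variables whose interval of truth has just been determined. Complete paths correspond to schedules, and there are $2^{6n}n^{O(1)}$ vertices.

**Two copies.** Fix a schedule. Join consecutive steps, and join the two steps of each item. This graph is planar, because the nested arcs of one copy can be drawn above the time line and those of the other copy below it. Contracting the item arcs gives a planar graph on the $2n$ items with degree at most 4.

A planar graph on $r$ vertices has a separator of size $O(\sqrt r)$ whose two sides have at most $2r/3$ vertices each [Lipton and Tarjan, 1979]. List the separator first and then the two sides recursively. In this order, only $O(\sqrt n)$ edges leave any prefix. So the steps of every prefix occupy at most $c\sqrt n$ time intervals, for an absolute constant $c$.

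View a schedule as a monotone lattice path from $(0,0)$ to $(2n,2n)$. A *piece* is a pair $P\le Q$ of distinct lattice points. It covers the times in $(P_1+P_2,\,Q_1+Q_2]$ and the steps of copy $i$ in $(P_i,Q_i]$. The vertices of our graph are the sets of at most $c\sqrt n$ pieces, so there are $n^{O(\sqrt n)}$ of them.

An arc chooses an item whose steps are uncovered, and unit lattice edges for its two steps at distinct uncovered times. It adds these edges as pieces and merges pieces $(P,Q),(Q,R)$ into $(P,R)$. The arc exists if the result is a vertex. Its label is the item circuit together with the counter literals of the two times, which are determined by the end points of the two edges. Covered items and times remain covered, so decomposability holds.

Paths start at the empty set and accept at the single piece from $(0,0)$ to $(2n,2n)$. We conjoin the counter literals of time 0 at the output. The edges chosen along an accepting path concatenate to a schedule. Conversely, the separator order gives an accepting path for every schedule. The circuit therefore represents exactly the plans. ∎
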